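# Two dimensional quadratic termination and deflation of the smallest eigenvalue in adaptive Barzilai-Borwein methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Dai and Liu combined long Barzilai-Borwein (BB) steps with short steps designed for finite termination on two dimensional quadratics. We ask what such short steps achieve in dimension $n$, and find that they can remove the smallest eigenvalue from the convergence rate. Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of the Hessian and let $\kappa=\lambda_n/\lambda_1$. If the switching threshold exceeds $1/2$, two stepsizes produced by the Huang-Dai-Liu mechanism give an $O((\lambda_n/\lambda_2)\log(2\kappa/\epsilon))$ iteration bound, uniformly in the dimension and the starting point. One is the stepsize of the ABBmin2 method, and the other is computed from previous stepsizes alone. For a cluster of small eigenvalues, we find the critical width up to which it is deflated, with upper and lower bounds that agree up to logarithms. The stepsize selected by Huang, Dai and Liu behaves differently. With a large enough threshold it deflates $\lambda_1$ when $\lambda_n/\lambda_2\le\gamma<2$, but for $\gamma=2$ it can be as slow as steepest descent.

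**Key words.** Barzilai-Borwein method, quadratic termination property, deflation, Ritz value, worst-case complexity

**AMS subject classifications.** 90C20, 90C25, 65F10

## 1. Introduction

For the quadratic $f(x)=\frac12x^{\sf T}Ax-b^{\sf T}x$ with $A$ symmetric positive definite, a gradient method generates

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_{k+1}=(I-\alpha_kA)g_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. Let $\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of $A$ and let $\kappa=\lambda_n/\lambda_1$. The steepest descent (SD) method, whose stepsize $\alpha_k^{SD}$ comes from the exact line search, has the worst-case convergence factor $(\kappa-1)/(\kappa+1)$. The stepsizes of Barzilai and Borwein [2] are

$$\alpha_k^{BB1}=\frac{g_{k-1}^{\sf T}g_{k-1}}{g_{k-1}^{\sf T}Ag_{k-1}},\qquad \alpha_k^{BB2}=\frac{g_{k-1}^{\sf T}Ag_{k-1}}{g_{k-1}^{\sf T}A^2g_{k-1}}. \tag{1.2}$$

Raydan [14] proved convergence of the BB method, and Dai and Liao [4] proved that it is $R$-linear. Li and Sun [12] obtained the factor $1-1/\kappa$. Recently, Yang and Yuan [17] showed that the exact worst-case factor is that of the SD method, and Li, Jiang and Hong [11] excluded superlinear convergence on an open set of problems for each $n\ge4$.

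Many successful variants take, for $k\ge3$,

$$\alpha_k=\begin{cases}\alpha_k^{S},&\text{if }\alpha_k^{BB2}/\alpha_k^{BB1}<\tau,\\ \alpha_k^{BB1},&\text{otherwise,}\end{cases} \tag{1.3}$$

where $\alpha_k^S$ is some short stepsize. The ABB method [19] uses $\alpha_k^{BB2}$. Frassoldati, Zanni and Zanghirati [7] proposed ABBmin1, which uses the least of several recent BB2 stepsizes, and ABBmin2, which uses a reciprocal Ritz value with $\tau=0.9$. Their aim was to damp the large eigenvalues until $\alpha_k^{BB1}$ comes close to $1/\lambda_1$. Following the work of Yuan [18] and Dai and Yuan [5], Huang, Dai and Liu [9] gave a mechanism that produces a whole family of stepsizes with two dimensional quadratic termination. They based $\alpha_k^S$ on a member $\alpha_k^{new}$ that depends only on the last four BB stepsizes. Three dimensional termination has since been studied as well, see [16].

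For $n>2$, however, the known bounds show no benefit from these short steps. The general theory of Li and Huang [13] gives the factor $1-1/\kappa$ at best. Gu [8] proves superlinear convergence of certain cyclic Ritz methods, but for almost every starting point and with parameters that grow with $n$. Gains from a gap in the spectrum are classical for conjugate gradients [1], and are known for stepsize schedules built from the locations of the eigenvalue clusters [10]. We know of no published result of this kind for the scheme (1.3).

In this paper, we ask whether two dimensional termination has a counterpart in every dimension. The counterpart we find is *deflation*: convergence with a factor that stays away from one as $\lambda_1\to0$. For $1/2<\tau<1$ and two members of the family in [9], we prove that

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\max\left\{\frac{1-\tau}{\tau},\ \Big(1-\frac{\lambda_1}{\lambda_n}\Big)\Big(1-\frac{\lambda_2}{\lambda_n}\Big)\right\}^{1/2} \tag{1.4}$$

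for every starting point, together with a nonasymptotic bound independent of $n$. The second term comes from the product of the two lowest gradient components, and it vanishes exactly when $n=2$. One of the two methods is ABBmin2, unchanged. For example, if $A=B^{\sf T}B+\mu I$ and $B^{\sf T}B$ is singular, its iteration count grows at most like $\log(1/\mu)$ as $\mu\to0$. The worst-case count of the BB method grows at least like $1/\mu$.

We then determine how much of the spectrum is deflated. Put

$$r_\tau=\frac{1+\sqrt{1-\tau^2}}{\tau}, \tag{1.5}$$

so that $r_{0.9}\approx1.595$. Unless an eigenvalue is close to $r_\tau\lambda_1$, the worst-case iteration count of both methods is $\lambda_n/\Lambda$ up to logarithms, where $\Lambda$ is the first eigenvalue beyond $r_\tau\lambda_1$. Finally, we show that $\alpha_k^{new}$ deflates $\lambda_1$ when $\lambda_n/\lambda_2\le\gamma<2\tau$, and that this fails for $\gamma=2$. Thus stepsizes that coincide in two dimensions can differ in the worst case by an unbounded factor in four.

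Section 2 gives a mechanism for deflation and the two stepsizes that realize it. Section 3 treats a cluster of small eigenvalues. Section 4 is devoted to $\alpha_k^{new}$, and Section 5 discusses what is left open.

## 2. A mechanism and two stepsizes for deflation

After an orthogonal transformation and merging the components of each multiple eigenvalue, we may assume that $A=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$ with $n\ge2$. Norms are Euclidean, $v^{(i)}$ is the $i$-th component of $v$, and $e_i$ is the $i$-th coordinate vector. If a gradient vanishes, all later ones are taken to be zero. Unless stated otherwise, $\tau\in(1/2,1)$ is fixed and $\alpha_1,\alpha_2\in[1/\lambda_n,1/\lambda_1]$ are arbitrary.

All stepsizes below lie in $(0,1/\lambda_1]$, so one step multiplies each gradient component by at most $\kappa$ in absolute value. In proofs, $X\lesssim Y$ means $X\le(2\kappa)^CY$, where $C$ depends only on the parameters named in the theorem.

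### 2.1. A mechanism for deflating the smallest eigenvalue

For $v\ne0$, define

$$R(v)=\frac{v^{\sf T}Av}{v^{\sf T}v},\qquad V(v)=\|(A-R(v)I)v\|^2,\qquad \omega(v)=\frac{V(v)}{R(v)^2\|v\|^2}.$$

Notice that $V(v)=\min_\xi\|(A-\xi I)v\|^2$. We have $\alpha_k^{BB1}=1/R(g_{k-1})$ and $\alpha_k^{BB1}/\alpha_k^{BB2}=1+\omega(g_{k-1})$. Hence step $k\ge3$ of (1.3) is long exactly when

$$\omega(g_{k-1})\le\eta:=\frac{1-\tau}{\tau}.$$

The assumption $\tau>1/2$ means that $\eta<1$.

We need a form of Temple's inequality [15]. If $g=l+h$, where $l$ and $h$ are nonzero and have disjoint supports, then

$$\big(R(g)-R(l)\big)\big(R(h)-R(g)\big)\le\omega(g)R(g)^2. \tag{2.1}$$

Indeed, with $w=\|h\|^2/\|g\|^2$, the left side equals $(1-w)(R(l)-R(g))^2+w(R(h)-R(g))^2$, which is at most $V(g)/\|g\|^2$.

Let $a_k=|g_k^{(1)}|$, and let $h_k$ be $g_k$ with its first component set to zero. The sequence $\{a_k\}$ is nonincreasing. The first lemma holds for any choice of the short stepsize in $(0,1/\lambda_1]$.

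**Lemma 2.1.** *If step $k$ is long and $h_{k-1}\neq0$, then*

$$(1-\alpha_k\lambda_1)\big(\alpha_kR(h_{k-1})-1\big)\le\eta. \tag{2.2}$$

*Moreover, for all $k\ge2$,*

$$a_{k+2}^2\le\kappa\eta^{-1/2}a_k\|h_k\|. \tag{2.3}$$

*Proof.* If $a_{k-1}=0$, the left side of (2.2) is zero. Otherwise (2.2) follows from (2.1).

For (2.3), assume that $a_{k+2}>0$ and put $\xi=\|h_k\|/a_k$. If $\kappa\xi\ge\sqrt\eta$, the claim follows from $a_{k+2}\le a_k$. If $\kappa\xi<\sqrt\eta$, then

$$\omega(g_k)\le\frac{\|(A-\lambda_1I)g_k\|^2}{\lambda_1^2\|g_k\|^2}\le\kappa^2\xi^2<\eta.$$

So step $k+1$ is long, and $1-\alpha_{k+1}\lambda_1\le(R(g_k)-\lambda_1)/\lambda_1\le\kappa\xi^2\le\xi$. Thus $a_{k+2}\le\|h_k\|$, which gives $a_{k+2}^2\le a_k\|h_k\|$. ∎

The next lemma deals with the delay in the stepsizes. It quantifies a principle from [14, 4, 3], namely that a component can grow only shortly after lower components have dominated it.

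**Lemma 2.2.** *Let $\delta>0$ and $M\ge2$, and let $u_1,\dots,u_K\in\mathbb R^n$ be nonzero. Suppose that for each $3\le k<K$ there is $\nu\in\{k-1,k-2\}$ such that, for all $i$ and with $t_i=\lambda_i/R(u_\nu)$,*

$$|u_{k+1}^{(i)}|\le\begin{cases}|u_k^{(i)}|,&\text{if }t_i\le1+\delta,\\ Mt_i|u_k^{(i)}|,&\text{otherwise.}\end{cases}$$

*Then $\|u_K\|\le\kappa^p\max_{k\le3}\|u_k\|$, where $p=32\big(1+\log M/\log(1+\delta)\big)$.*

*Proof.* Scale so that $\lambda_1=1$ and $\max_{k\le3}\|u_k\|^2=\kappa^{-p}$. Put $F_k(z)=\sum_{\lambda_i\le z}(u_k^{(i)})^2$. With $\log0=-\infty$, define

$$D_k(z)=\min\{\log\kappa,\ \log z-p^{-1}\log F_k(z)\},\qquad 1\le z\le\kappa.$$

Then $D_1=D_2=D_3=\log\kappa$. We show by induction that $D_{k+1}\ge D_k/2$. This gives $D_K(\kappa)\ge0$, that is, $\|u_K\|^2\le\kappa^p$, as required.

Let $k\ge3$. The induction hypothesis gives $D_k\ge D_\nu/4\ge0$, and so $F_\nu(z)\le z^p$ for all $z\ge0$. With $E=\|u_\nu\|^2$, it follows that

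$$R(u_\nu)=\int_0^\infty\Big(1-\frac{F_\nu(z)}E\Big)dz\ge\int_0^{E^{1/p}}\Big(1-\frac{z^p}E\Big)dz=\frac p{p+1}E^{1/p}. \tag{2.4}$$

Fix $z\in[1,\kappa]$ and let $t=z/R(u_\nu)\le\kappa$. If $t\le1+\delta$, then $F_{k+1}(z)\le F_k(z)$ and we are done. If $t>1+\delta$, then (2.4) and $F_\nu(z)\le E$ give

$$D_\nu(z)\ge\log t-1/p\ge\tfrac12\log t.$$

Hence $D_k(z)\ge\frac18\log t$. Since $F_{k+1}(z)\le(Mt)^2F_k(z)$ and $\log(Mt)\le\frac p{32}\log t$, we obtain

$$D_{k+1}(z)\ge D_k(z)-\tfrac1{16}\log t\ge\tfrac12D_k(z).\qquad∎$$

The mechanism asks one thing of the short steps: whenever step $k$ is short,

$$R(h_\nu)\le1/\alpha_k\le\lambda_n\quad\text{for some }\nu\in\{k-1,k-2\}. \tag{2.5}$$

At a short step neither $g_{k-1}$ nor $g_{k-2}$ is an eigenvector, so $h_\nu\ne0$. For $n=2$, condition (2.5) says that $\alpha_k=1/\lambda_2$, which is the property that yields termination in [9].

**Theorem 2.3.** *Suppose that the method (1.3) satisfies (2.5). Let $\eta<\eta'<1$ and*

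$$q=\max\{\eta',\ (1-\lambda_1/\lambda_n)(1-\lambda_2/\lambda_n)\}.$$

*There is a constant $C$, depending only on $\tau$ and $\eta'$, such that*

$$\|g_k\|\le(2\kappa)^Cq^{k/2}\|g_1\|\quad\text{for all }k\ge1.$$

*In particular, (1.4) holds. For $0<\epsilon<1$, we have $\|g_k\|\le\epsilon\|g_1\|$ after $O\big((\lambda_n/\lambda_2)\log(2\kappa/\epsilon)\big)$ iterations, with a constant depending only on $\tau$.*

*Proof.* Let $\|g_1\|=1$. We first bound the product $a_k\|h_k\|$, and then each factor.

Put $u_k=q^{-k}a_kh_k$. Once $u_k$ vanishes it stays zero, so consider the indices with $u_k\neq0$. By (2.2) and (2.5), for every $k\ge3$ there is $\nu\in\{k-1,k-2\}$ with

$$(1-\alpha_k\lambda_1)(\alpha_kR(u_\nu)-1)\le\eta.$$

For $i\ge2$, step $k$ multiplies $|u_k^{(i)}|$ by $m_i/q$, where $m_i=(1-\alpha_k\lambda_1)|1-\alpha_k\lambda_i|$. If $\alpha_k\lambda_i\le1$, then $m_i\le q$ because $\alpha_k\ge1/\lambda_n$. Otherwise, with $t_i=\lambda_i/R(u_\nu)$,

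$$m_i=(1-\alpha_k\lambda_1)\big[t_i(\alpha_kR(u_\nu)-1)+t_i-1\big]\le\eta t_i+\max\{t_i-1,0\}.$$

This is at most $2t_i$, and it is at most $\eta'$ if $t_i\le1+(\eta'-\eta)/2$. Lemma 2.2 with $M=2/\eta'$ now gives $a_k\|h_k\|\lesssim q^k$. By (2.3), we get $a_k\lesssim q^{k/2}$.

To bound $h_k$, put $\delta=\eta'/3$. Let $j$ be the last index in $[1,k]$ with $\delta\|h_j\|^2\le a_j^2$, or $j=1$ if there is none. In both cases $\|h_j\|\lesssim q^{j/2}$. For $j<m\le k$ we have $R(h_m)\le(1+\delta)R(g_m)$. Together with (2.5), this shows that every step $m$ with $j+3\le m<k$ satisfies $\alpha_mR(h_\nu)\le1+\delta$ for some $\nu\in\{m-1,m-2\}$. Hence, for $i\ge2$ and $t_i=\lambda_i/R(h_\nu)$,

$$|1-\alpha_m\lambda_i|\le\max\{1-\lambda_2/\lambda_n,\ (1+\delta)t_i-1\}.$$

The right side is at most $\sqrt q$ if $t_i\le1+\delta$, and at most $2t_i$ otherwise. Applying Lemma 2.2 to $q^{-m/2}h_m$, $j<m\le k$, we obtain $\|h_k\|\lesssim q^{(k-j)/2}\|h_j\|\lesssim q^{k/2}$.

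Letting $\eta'\downarrow\eta$ gives (1.4). For the iteration bound, take $\eta'=(1+\eta)/2$ and use $1-q\ge(1-\eta')\lambda_2/\lambda_n$. ∎

*Remark 2.4.* A long step can enlarge $h_k$ by a factor of order $\kappa$, but the switching test forces a compensating decrease of $a_k$. This is why we follow their product. A weighted product of the two *extreme* components plays a related role in [17].

*Remark 2.5.* The condition $\tau>1/2$ is necessary, as the balanced orbits of [12, 17] show. Take $\alpha_1=\alpha_2=2/(\lambda_1+\lambda_n)$ and $g_1=e_1+e_n$. If $\tau\le1/2$, every step is long and the factor is $(\kappa-1)/(\kappa+1)$, whatever $\alpha_k^S$ is. If $\tau>1/2$ and $(\kappa-1)/(\kappa+1)=\sqrt\eta$, the same orbit attains the first term of (1.4).

The short stepsize matters as well. Take the same first steps, $g_1=\sqrt{\lambda_n}e_1+\sqrt{\lambda_1}e_n$ and $4\kappa/(1+\kappa)^2<\tau$. Then ABB and ABBmin1 repeat the stepsize $2/(\lambda_1+\lambda_n)$ forever, so they do not deflate.

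*Remark 2.6.* The proof uses the test in two ways only: a long step has $\omega(g_{k-1})\le\eta$, and a sufficiently small $\omega(g_{k-1})$ produces a long step. Hence Theorem 2.3 also holds for variable thresholds $\tau_k\in[\tau,\bar\tau]\subset(1/2,1)$, with $C$ depending on $\bar\tau$ too. This covers the dynamic threshold of [9] when it is confined to such an interval.

### 2.2. Two stepsizes that realize the mechanism

Let $\theta(v)$ be the maximum of $R$ on $\mathrm{span}\{v,Av\}$, that is, the larger Ritz value. We consider the short stepsizes

$$\alpha_k^S=1/\theta(g_{k-d}),\qquad d=1\text{ or }2. \tag{2.6}$$

If $h\neq0$ is supported on eigenvalues greater than $\xi$, then $(\lambda-\xi)^2$ increases on its support, and Chebyshev's sum inequality gives

$$R((A-\xi I)h)\ge R(h). \tag{2.7}$$

Since $(A-\lambda_1I)g_\nu=(A-\lambda_1I)h_\nu$, it follows that $R(h_\nu)\le\theta(g_\nu)\le\lambda_n$. So both stepsizes satisfy (2.5), and Theorem 2.3 applies to them.

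Both belong to the family of [9]. That family consists of the solutions $\alpha_k$ of

$$g_{\nu_1}^{\sf T}\psi_1(A)g_{k+1}\cdot g_{\nu_2}^{\sf T}\psi_2(A)g_{k+1}=g_{\nu_1}^{\sf T}\psi_3(A)g_{k+1}\cdot g_{\nu_2}^{\sf T}\psi_4(A)g_{k+1},$$

where $\nu_1,\nu_2\le k$ and $\psi_1\psi_2=\psi_3\psi_4$. Suppose, as in [9], that $Q=\prod_{j=k-d}^{k-1}(I-\alpha_jA)$ is invertible. Choose $\nu_1=\nu_2=k-d$, $\psi_1(A)=Q^{-1}$, $\psi_2(A)=A^2Q^{-1}$ and $\psi_3(A)=\psi_4(A)=AQ^{-1}$. With $c_j=g_{k-d}^{\sf T}A^jg_{k-d}$, the equation becomes

$$(c_0-\alpha_k c_1)(c_2-\alpha_k c_3)=(c_1-\alpha_k c_2)^2,$$

whose roots are the two reciprocal Ritz values.

For $d=1$, the smaller root is the short stepsize of ABBmin2 [7], which needs a further product with the Hessian. For $d=2$, it is a stepsize of Fletcher's limited memory method [6] with memory two. The following formula evaluates it from four scalars.

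**Theorem 2.7.** *Suppose that step $k$ is short. Put*

$$\mu=\frac1{\alpha_{k-1}^{BB1}},\qquad\mu'=\frac1{\alpha_k^{BB1}},\qquad\sigma^2=\mu\Big(\frac1{\alpha_{k-1}^{BB2}}-\mu\Big),\qquad\xi=\mu-\frac1{\alpha_{k-2}},$$

*and $\tilde\mu=\mu'-2\xi+\xi^2(\mu'-\mu)/\sigma^2$. Then*

$$\frac1{\theta(g_{k-2})}=\frac2{\mu+\tilde\mu+\sqrt{(\mu-\tilde\mu)^2+4\sigma^2}}. \tag{2.8}$$

*Proof.* We have $\sigma>0$ because $g_{k-2}$ is not an eigenvector. The vectors $v_1=g_{k-2}/\|g_{k-2}\|$ and $v_2=(A-\mu I)v_1/\sigma$ are orthonormal. In this basis, the projection of $A$ has diagonal entries $\mu$, $R(v_2)$ and off-diagonal entry $\sigma$. Since $g_{k-1}$ is parallel to $\xi v_1+\sigma v_2$,

$$(\xi^2+\sigma^2)\mu'=\xi^2\mu+2\xi\sigma^2+\sigma^2R(v_2).$$

Thus $R(v_2)=\tilde\mu$, and (2.8) follows. ∎

When $\alpha_{k-2}=\alpha_{k-2}^{SD}$, we have $\xi=0$ and (2.8) reduces to the Dai-Yuan formula [5].

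## 3. A cluster of small eigenvalues

In this section we consider the method (1.3) with either stepsize in (2.6). Write $\omega_r=(r-1)^2/(4r)$ for $r\ge1$. By the Kantorovich inequality, $\omega(l)\le\omega_r$ for every $l\neq0$ supported on eigenvalues in $[\lambda_1,r\lambda_1]$. The number $r_\tau$ in (1.5) is the solution of $\omega_r=\eta/2$.

### 3.1. Clusters below the critical width

**Theorem 3.1.** *Let $1\le r<r_\tau$ and $\kappa>r$, and let $\Lambda$ be the smallest eigenvalue greater than $r\lambda_1$. There is a constant $C$, depending only on $\tau$ and $r$, such that*

$$\|g_k\|\le(2\kappa)^C\exp\Big(-\frac{k\Lambda}{C\lambda_n\log(2\kappa)}\Big)\|g_1\|\quad\text{for all }k\ge1.$$

*Proof.* Let $\lambda_1=1$ and $\|g_1\|=1$. In this proof we write $g=l+h$ and $g_k=l_k+h_k$, where the two parts belong to the eigenvalues in $[1,r]$ and $[\Lambda,\lambda_n]$, respectively. Choose $B\ge r+1$ with $\eta<1-r/B$. Since $\omega_r<\eta/2$,

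$$s:=\max\Big\{\frac54,\ 1+\frac\eta{1-r/B},\ \frac1{1-\omega_r/\eta}\Big\}<2.$$

Call $g\ne0$ *low* if $\omega(g)\le\eta$, $R(g)\le B$ and $\|h\|\le2\|l\|$. Put $T=2\kappa/\sqrt\eta$. If $\|h\|>T\|l\|$, then $g$ is not low. If $\|l\|>T\|h\|$, then $g$ is low, because $R(g)\le r+\kappa/T^2\le B$ and

$$\omega(g)\le\frac{\|(A-R(l)I)g\|^2}{R(l)^2\|l\|^2}\le\omega_r+\frac{\kappa^2}{T^2}<\eta.$$

We claim that every $g\ne0$ that is not low satisfies

$$R(h)\le s\,\theta(g),\qquad\text{and}\qquad R(h)\le sR(g)\ \text{ if }\omega(g)\le\eta. \tag{3.1}$$

Note that $h\ne0$ and $\theta(g)\ge R(g)$. If $\|h\|>2\|l\|$, then $R(g)\ge\frac45R(h)$ and (3.1) holds. Assume now that $\|h\|\le2\|l\|$. If $\omega(g)\le\eta$, then $R(g)>B$, and (2.1) gives $(1-r/B)(R(h)/R(g)-1)\le\eta$, as required. If $\omega(g)>\eta$, let $v=(A-R(l)I)g$. Then

$$\|v\|^2\ge V(g)>\eta R(l)^2\|l\|^2,$$

while the lower part of $v$ has squared norm $V(l)\le\omega_rR(l)^2\|l\|^2$. By (2.7), we get $\theta(g)\ge R(v)\ge(1-\omega_r/\eta)R(h)$. This proves (3.1).

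Put $\rho=\max\{s/2,\,1-\Lambda/\lambda_n\}$ and $\chi=1-1/B$. Both lie in $[1/2,1)$. Let $j\le k$, and let $N$ be the number of low gradients among $g_j,\dots,g_k$. We show that

$$\|h_k\|\lesssim\rho^{k-j}(2\kappa)^{2N}\|h_j\|,\qquad\|l_k\|\lesssim\chi^N\|l_j\|. \tag{3.2}$$

In each estimate we may assume that the left side is nonzero.

For the first estimate, set $c_m=2\kappa\rho$ if $m\ge j+2$ and one of $g_{m-1},g_{m-2}$ is low, and $c_m=\rho$ otherwise. There are at most $2N$ steps $m<k$ of the first kind, and they satisfy $|1-\alpha_m\lambda_i|\le c_m$. At any other step $m\ge j+2$, (3.1) gives $\alpha_mR(h_\nu)\le s$ for some $\nu\in\{m-1,m-2\}$. So, for $\lambda_i\ge\Lambda$,

$$|1-\alpha_m\lambda_i|\le\max\{1-\Lambda/\lambda_n,\ s\lambda_i/R(h_\nu)-1\}.$$

Lemma 2.2 therefore applies to $h_m/(c_j\cdots c_{m-1})$ with $\delta=1/s-1/2$ and $M=2$.

For the second estimate, set $c_m=\chi$ if $m\ge j+2$ and $g_{m-1}$ is low, and $c_m=1$ otherwise. There are at least $N-3$ steps $m<k$ of the first kind, and they have $\alpha_m\ge1/B$. Every step $m\ge j+2$ has $1/\alpha_m\ge R(g_\nu)\ge R(l_\nu)$ for some $\nu\in\{m-1,m-2\}$. Hence

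$$|1-\alpha_m\lambda_i|\le\max\{c_m,\ \lambda_i/R(l_\nu)-1\},$$

and Lemma 2.2 applies to $l_m/(c_j\cdots c_{m-1})$ with $\delta=1/2$ and $M=2$. This proves (3.2).

Now let

$$\sigma=\frac{\log(1/\rho)\log(1/\chi)}{4\log(2\kappa)},$$

so that $e^{-\sigma}\ge\max\{\sqrt\rho,\chi\}$. Take $j=1$ in (3.2). Using the first estimate if $N\le k\log(1/\rho)/(4\log(2\kappa))$, and the second otherwise, we obtain

$$\min\{\|l_k\|,\|h_k\|\}\lesssim e^{-\sigma k}\quad\text{for all }k. \tag{3.3}$$

Let $j$ be the last index in $[1,k]$ with $\|h_j\|\le T\|l_j\|$, or $j=1$ if there is none. By (3.3), $\|h_j\|\lesssim e^{-\sigma j}$. None of $g_{j+1},\dots,g_k$ is low, so (3.2) gives $\|h_k\|\lesssim e^{-\sigma k}$. Exchanging the roles of $l$ and $h$ in the choice of $j$ makes all of $g_{j+1},\dots,g_k$ low, and then (3.2) gives $\|l_k\|\lesssim e^{-\sigma k}$. The theorem follows because $\log(1/\rho)\ge(1-s/2)\Lambda/\lambda_n$. ∎

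### 3.2. Clusters above the critical width

If the cluster is wider, its own variance can hold the Ritz value near $\lambda_n/2$ while the test keeps selecting short steps. The last component then does not decrease.

**Theorem 3.2.** *Let $r>r_\tau$. There is $c>0$, depending only on $\tau$ and $r$, with the following property. If $A$ has an eigenvalue $\Lambda\ge r\lambda_1$, then for some $x_1$ and some $\alpha_1,\alpha_2\in[1/\lambda_n,1/\lambda_1]$,*

$$\|g_k\|\ge\tfrac12\|g_1\|>0\quad\text{for }1\le k\le c\lambda_n/\Lambda.$$

*Proof.* Let $\lambda_n=1$ and $N=\lfloor c/\Lambda\rfloor$, where $c$ is small. We may assume that $N\ge2$, so $\Lambda\le c/2$. The constants in the $O$-terms below are absolute.

Let $l$ have nonzero components exactly at $\lambda_1$ and $\Lambda$. For $|z|\le1$, put $G=G(l,z)=l+(e^zV(l))^{1/2}e_n$. We first show that

$$\omega(G)=(1+e^z)\,\omega(l)\,(1+O(\Lambda)),\qquad 1/\theta(G)=1+e^{-z}+O(\Lambda). \tag{3.4}$$

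Let $w=e^zV(l)/\|l\|^2$. From $V(l)\le\|Al\|^2\le\Lambda R(l)\|l\|^2$, we get

$$0\le R(G)-R(l)\le w\le3\Lambda R(l).$$

The lower part of $v=(A-R(G)I)G$ has squared norm $V(l)+(R(G)-R(l))^2\|l\|^2=V(l)(1+O(w))$. The square of its last component is $e^zV(l)(1+O(\Lambda))$. This gives the first relation. In the orthonormal basis $G/\|G\|$, $v/\|v\|$, the projection of $A$ has last diagonal entry $e^z/(1+e^z)+O(\Lambda)$, and its other entries are $O(\Lambda)$. This gives the second relation.

Since $2\omega_r>\eta$, we can fix $\delta\in(0,1]$ with $(1+e^{-\delta})\omega_r>\eta$. Let $l_1$ have the components $\sqrt\Lambda$ at $\lambda_1$ and $\sqrt{\lambda_1}$ at $\Lambda$, so that $\omega(l_1)=\omega_{\Lambda/\lambda_1}\ge\omega_r$. For $z=(z_{1-d},\dots,z_N)\in[-\delta,\delta]^{N+d}$ and $1\le k<N$, define recursively

$$\alpha_k=\begin{cases}1+e^{-z_{k-d}},&k\le d,\\ 1/\theta(G(l_{k-d},z_{k-d})),&k>d,\end{cases}\qquad l_{k+1}=(I-\alpha_kA)l_k.$$

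By (3.4), $1<\alpha_k<4$. So each step multiplies the components of $l_k$ by $1+O(\Lambda)$. The same then holds for $\|l_k\|$, $R(l_k)$ and $V(l_k)=\min_\xi\|(A-\xi I)l_k\|^2$. Consequently,

$$E_k(z):=2\log\big((\alpha_k-1)e^{z_{k-d}}\big)+\log\frac{V(l_k)}{V(l_{k+1})}=O(\Lambda).$$

Define $\hat z$ by setting $\hat z_{N-d}=\dots=\hat z_N=0$ and solving

$$\hat z_{k+1}-\hat z_k+2\hat z_{k-d}=E_k(z),\qquad k=N-1,\dots,1, \tag{3.5}$$

backwards. For $d=1$, the left side is that of the two dimensional BB recurrence [2]. The characteristic polynomial is $\zeta^2-\zeta+2$ for $d=1$, and $(\zeta+1)(\zeta^2-2\zeta+2)$ for $d=2$. All roots are simple and have modulus at least one. Thus the backward fundamental solution is bounded, and $\max_k|\hat z_k|=O(N\Lambda)=O(c)$.

For small $c$, the continuous map $z\mapsto\hat z$ sends the cube into itself, and Brouwer's theorem gives a fixed point. There, (3.5) reads

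$$e^{z_{k+1}}V(l_{k+1})=(1-\alpha_k)^2e^{z_k}V(l_k).$$

So the gradients generated by these stepsizes from $g_1=G(l_1,z_1)$ equal $G(l_k,z_k)$, up to the sign of the last component. By (3.4), for small $c$ and $k\le N$,

$$\omega(g_k)\ge(1+e^{-\delta})\,\omega_r\,(1-O(c))>\eta.$$

Hence the method takes short steps, and these are the stepsizes defined above. The first two lie in $(1,4)\subset[1/\lambda_n,1/\lambda_1]$. Finally, $\|g_k\|\ge\|l_k\|\ge(1-O(c))\|g_1\|$. ∎

*Remark 3.3.* Fix $1\le r<r_\tau<r'$. Suppose that $\kappa\ge r'$ and that no eigenvalue lies in $(r\lambda_1,r'\lambda_1)$, and let $\Lambda$ be the first eigenvalue beyond this interval. For $\epsilon<1/2$, the worst-case number of iterations needed for $\|g_k\|\le\epsilon\|g_1\|$ on this particular matrix lies between

$$c\,\frac{\lambda_n}\Lambda\qquad\text{and}\qquad C\,\frac{\lambda_n}\Lambda\log(2\kappa)\log\frac{2\kappa}\epsilon.$$

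The worst case is taken over the starting point and the initial stepsizes. For $d=1$, the construction chooses only $\alpha_1$ freely, since its $\alpha_2$ obeys the ABBmin2 rule.

## 4. The Huang-Dai-Liu stepsize

We now turn to the method of [9] with a fixed threshold. It takes $\alpha_1=\alpha_1^{SD}$, $\alpha_2=\alpha_2^{BB1}=\alpha_1$, and

$$\alpha_k^S=\min\{\alpha_{k-1}^{BB2},\ \alpha_k^{BB2},\ \alpha_k^{new}\}. \tag{4.1}$$

Here $1/\alpha_k^{new}$ is the larger root of

$$p_k(z)=z^2-\frac{\big(\alpha_{k-1}^{BB1}\alpha_{k-1}^{BB2}-\alpha_k^{BB1}\alpha_k^{BB2}\big)z-\big(\alpha_{k-1}^{BB2}-\alpha_k^{BB2}\big)}{\alpha_{k-1}^{BB2}\alpha_k^{BB2}\big(\alpha_{k-1}^{BB1}-\alpha_k^{BB1}\big)}.$$

If $\alpha_{k-1}^{BB1}=\alpha_k^{BB1}$, then $\alpha_k^{new}$ is undefined and we omit it from (4.1). Otherwise, solving two linear equations shows that $p_k$ is the unique monic quadratic with

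$$g_{k-2}^{\sf T}p_k(A)g_{k-2}=g_{k-1}^{\sf T}p_k(A)g_{k-1}=0. \tag{4.2}$$

At a short step, (4.2) gives $p_k(R(g))=-V(g)/\|g\|^2<0$ for $g=g_{k-2},g_{k-1}$. So $p_k$ has real roots $\theta_-<\theta_+$, and both Rayleigh quotients lie strictly between them. We write $\beta_k=1/\alpha_k$ and use $a_k$, $h_k$ as in Section 2.

### 4.1. Deflation for a narrow upper spectrum

**Lemma 4.1.** *Suppose that step $k$ is short.*

*(a) If $\beta_k<\lambda_2$, then $\beta_{k-2}\in J:=\big[\frac{\lambda_1+\lambda_2}2,\frac{\lambda_1+\lambda_n}2\big]$.*

*(b) If $\beta_k>\lambda_n$, then $\beta_{k-2}<\lambda_n$.*

*Proof.* If $\alpha_k^{new}$ is undefined, put $p_k(z)=z-R(g_{k-1})$, which also satisfies (4.2). Let $w_i=(g_{k-2}^{(i)})^2$. At least two of these weights are positive. By (4.2), both $\sum_iw_ip_k(\lambda_i)$ and $\sum_iw_ip_k(\lambda_i)(\lambda_i-\beta_{k-2})^2$ vanish. Hence, for every real $\xi$,

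$$\sum_iw_i\,p_k(\lambda_i)(\lambda_i-\xi)(\lambda_i+\xi-2\beta_{k-2})=0. \tag{4.3}$$

In case (a), all roots of $p_k$ are at most $\beta_k$, so $p_k(\lambda_i)>0$ for $i\ge2$. Taking $\xi=\lambda_1$ in (4.3) expresses $2\beta_{k-2}$ as a weighted mean of the numbers $\lambda_1+\lambda_i$, $i\ge2$.

In case (b), $\beta_k=\theta_+$, because reciprocal BB stepsizes do not exceed $\lambda_n$. Take $\xi=\theta_-<\lambda_n$. The terms of (4.3) become

$$w_i(\lambda_i-\theta_+)(\lambda_i-\theta_-)^2(\lambda_i+\theta_--2\beta_{k-2}).$$

If $\beta_{k-2}\ge\lambda_n$, they are all nonnegative and at least one is positive, a contradiction. ∎

**Theorem 4.2.** *Let $1\le\gamma<2\tau$. There are $\rho<1$ and $C$, depending only on $\tau$ and $\gamma$, such that the method of this section satisfies*

$$\|g_k\|\le(2\kappa)^C\rho^k\|g_1\|\quad\text{for all }k\ge1,$$

*for every starting point and every $A$ with $\lambda_n\le\gamma\lambda_2$.*

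*Proof.* Let $\lambda_2=1$ and $\|g_1\|=1$. Call step $k$ *regular* if $\beta_k\le\lambda_n$. By Lemma 4.1(b), at least two of any four consecutive steps are regular. Also, $\beta_k\ge R(g_{k-1})$ for all $k\ge2$.

Fix $\beta_*\in(\gamma/2,\tau)$. Since $1/\beta_*-1>\eta$, the equation $(1-1/B)(1/\beta_*-1)=\eta$ defines a number $B>1$. Since $\eta\gamma<2(1-\tau)<1$, we can choose $\varepsilon_0>0$ so small that

$$B\varepsilon_0<\frac12,\qquad\frac{\varepsilon_0+\gamma}2<\beta_*\le1-\frac{2\varepsilon_0}{2-\gamma},\qquad\frac{\eta\gamma}{1-B\varepsilon_0}<1.$$

Suppose first that $\lambda_1\ge\varepsilon_0$. Put $c_k=\max\{1/2,1-\varepsilon_0/\gamma\}$ at regular steps and $c_k=1$ at the others. Then $|1-\alpha_k\lambda_i|\le\max\{c_k,\lambda_i/R(g_{k-1})-1\}$ for $k\ge2$. Lemma 2.2, applied to $g_k/(c_1\cdots c_{k-1})$ with $\delta=1/2$ and $M=2$, proves the claim.

Now let $\lambda_1<\varepsilon_0$, so that $J\subset(1/2,\beta_*)$. Every long step satisfies

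$$(1-\alpha_k\lambda_1)(\alpha_k-1)\le\eta. \tag{4.4}$$

This follows from (2.2), or from $\alpha_k=1/\lambda_1$ if $h_{k-1}=0$. Thus a long step with $\beta_k<\beta_*$ has $\beta_k\le B\lambda_1<1/2$. Call such a step *very long*.

We show by induction that every step $k\ge3$ is very long or has $\beta_k\ge\beta_*$, and in particular that $\beta_k\notin J$. Only short steps need attention. If $\beta_{k-2}\notin J$, Lemma 4.1(a) gives $\beta_k\ge1$. The remaining case is $k\in\{3,4\}$ with $\beta_1=\beta_2=R(g_1)\in J$. As $g_1$ and $g_2$ are orthogonal, $R(g_1)+R(g_2)\ge\lambda_1+1$. So both quotients are at least $1-\gamma/2$. Since $(A-\lambda_1I)(A-I)$ is positive semidefinite,

$$\beta_k\ge\frac1{\alpha_{k-1}^{BB2}}\ge1+\lambda_1-\frac{\lambda_1}{R(g_{k-2})}\ge1-\frac{2\varepsilon_0}{2-\gamma}\ge\beta_*.$$

This completes the induction. Put

$$q=\max\Big\{\frac\gamma{\beta_*}-1,\ 1-\frac1\gamma,\ \frac{\eta\gamma}{1-B\varepsilon_0}\Big\}<1.$$

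A step with $\beta_k\ge\beta_*$ does not increase $\|h_k\|$, and multiplies it by at most $q$ if the step is regular. By (4.4), a very long step multiplies $a_k\|h_k\|$ by at most

$$(1-\alpha_k\lambda_1)\alpha_k\gamma\le\frac{\eta\gamma}{1-\beta_k}\le q.$$

Hence $a_k\|h_k\|\lesssim q^{k/2}$, and (2.3) gives $a_k\lesssim q^{k/4}$.

Finally, let $j$ be the last index in $[1,k]$ with $\|h_j\|\le a_j$, or $j=1$ if there is none. For $j+2\le m<k$ we have $\beta_m\ge R(g_{m-1})>1/2$, so step $m$ is not very long. Therefore $\|h_k\|\lesssim q^{(k-j)/2}\|h_j\|\lesssim q^{k/4}$. ∎

### 4.2. Loss of deflation in four dimensions

Theorem 4.2 covers any $\gamma<2$ if $\tau$ is close enough to one. The next theorem shows that its conclusion is false for $\gamma=2$, whatever the fixed threshold.

**Theorem 4.3.** *Let $0<\tau<1$ and $\kappa\ge5/\tau$. There exist $A=\mathrm{diag}\{1,\lambda_2,\lambda_3,\kappa\}$ with $\kappa/2<\lambda_2<\lambda_3<\kappa$ and a starting point for which the method of this section takes $\alpha_k=\alpha_k^{new}$ for all $k\ge3$, and*

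$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{\kappa-1}{\kappa+1}.$$

*Proof.* Let $L(t)=\frac{\kappa+1}2+\frac{\kappa-1}2t$. We seek $\lambda_i=L(t_i)$ with $(t_1,t_2,t_3,t_4)=(-1,s,\frac12,1)$, and $\beta_k=L(z_k)$. Up to a common factor, the squared components of $g_k$ are then weights $w_{k,i}$ with

$$w_{k+1,i}=(t_i-z_k)^2w_{k,i}. \tag{4.5}$$

For weights $w$ and numbers $z,z'$, put $\pi_i=w_i(t_i-z')$ and

$$\begin{aligned}\Phi(w,z,z')&=\sum_i\pi_i\sum_i\pi_it_i(t_i-z)^2-\sum_i\pi_it_i\sum_i\pi_i(t_i-z)^2\\&=\sum_{i<j}\pi_i\pi_j(t_i-t_j)^2(t_i+t_j-2z).\end{aligned} \tag{4.6}$$

We shall first solve the system

$$z_1=z_2,\qquad\sum_iw_{1,i}(t_i-z_1)=0,\qquad\Phi(w_k,z_k,z_{k+2})=0\quad(k\ge1), \tag{4.7}$$

and then check that the solution is an orbit of the method.

Put $w_+=1/(2\kappa)$ and $w_-=1-w_+$. For small $\varepsilon>0$, let $\mathcal K$ be the set of all $(s,y,z_2,z_3,\dots)$ with

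$$|s|\le\varepsilon^{2/3},\qquad0\le y\le\varepsilon^{2/3},\qquad|z_k|\le2^{-k}\varepsilon^{2/3}.$$

It is convex, and compact in the product topology. Below, $o(1)$ refers to $\varepsilon\to0$ with $\kappa$ fixed, and is uniform on $\mathcal K$ and in $k$.

Given a point of $\mathcal K$, set $w_2=(w_-,y,\varepsilon,w_+)$ and define $w_k$, $k\ge3$, by (4.5). Since $\sum_k|z_k|=o(1)$, we have for $k\ge2$

$$w_{k,1}=w_-+o(1),\quad w_{k,2}\le4^{2-k}\varepsilon^{2/3},\quad w_{k,3}=4^{2-k}\varepsilon(1+o(1)),\quad w_{k,4}=w_++o(1). \tag{4.8}$$

For $k\ge2$, let $\hat z_k$ solve the linear equation $\Phi(w_k,\hat z_k,z_{k+2})=0$. In this equation $\pi_2=4^{2-k}\varepsilon\cdot o(1)$ and $\pi_3=4^{2-k}\varepsilon(\frac12+o(1))$. Since $t_1+t_4=0$, we obtain

$$\hat z_k=\frac{\sum_{i<j}\pi_i\pi_j(t_i-t_j)^2(t_i+t_j)}{2\sum_{i<j}\pi_i\pi_j(t_i-t_j)^2}=-4^{2-k}\varepsilon(\Gamma+o(1)),\qquad\Gamma=\frac{9w_-+3w_+}{128\,w_-w_+}. \tag{4.9}$$

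For $i\ne2$, set $w_{1,i}=w_{2,i}/(t_i-z_2)^2$, and leave $W=w_{1,2}$ free for the moment. With $z_1=z_2$, the two conditions on $w_1$ in (4.7) take the form

$$W(s-z_2)=P_1,\qquad W(s-z_3)=P_2. \tag{4.10}$$

Here

$$P_1=-\sum_{i\ne2}w_{1,i}(t_i-z_2)=w_--w_++o(1)>0,\qquad P_2=-\Phi_0/S=o(1),$$

where $\Phi_0=o(1)$ collects the pairs in (4.6) that avoid the index 2, and

$$S=\sum_{i\ne2}w_{1,i}(t_i-z_3)(t_i-s)^2(t_i+s-2z_2)=1+o(1).$$

Neither $P_1$ nor $P_2$ depends on $W$. Now define

$$W=\frac{P_1-P_2}{\hat z_3-\hat z_2},\qquad\hat s=\hat z_2+\frac{P_1}W,\qquad\hat y=\frac{P_1^2}W.$$

By (4.9), $W$ is positive and of exact order $1/\varepsilon$. So $\hat s=O(\varepsilon)$ and $0<\hat y=O(\varepsilon)$. For small $\varepsilon$, the map $(s,y,z)\mapsto(\hat s,\hat y,\hat z)$ therefore sends $\mathcal K$ into itself. Each of its coordinates is a continuous function of finitely many coordinates, so the Schauder-Tychonoff theorem gives a fixed point. At that point (4.10) holds and $y=W(s-z_2)^2$. Thus (4.5) holds for $k=1$ too, and (4.7) is solved.

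Take $g_1^{(i)}=\sqrt{w_{1,i}}$ and generate $g_k$ with the stepsizes $1/L(z_k)$. The first two equations of (4.7) say that $\alpha_1=\alpha_2=\alpha_1^{SD}$. Let $k\ge3$. By (4.8), for small $\varepsilon$,

$$\frac{\alpha_k^{BB2}}{\alpha_k^{BB1}}=\frac{(3\kappa-1)^2}{2\kappa(\kappa^2+2\kappa-1)}+o(1)<\frac5\kappa\le\tau,$$

so the test selects a short step. Put

$$\vartheta=\frac{\sum_iw_{k-1,i}\,t_i(t_i-z_k)}{\sum_iw_{k-1,i}(t_i-z_k)}=\frac1{w_+-w_-}+o(1).$$

Then $L(\vartheta)=\frac12+o(1)$. The polynomial $(t-z_k)(t-\vartheta)$ has mean zero for the weights $w_{k-1}$, by the definition of $\vartheta$. It also has mean zero for $w_{k-2}$, by (4.7) and the first line of (4.6). Hence $(z-\beta_k)(z-L(\vartheta))$ satisfies (4.2).

Next we check that $\alpha_k^{new}$ is defined. If $R(g_{k-2})=R(g_{k-1})$, the two relations just found would force $1-t^2$ to have the same mean for $w_{k-2}$ and $w_{k-1}$. But this mean is $1+o(1)$ for $w_1$ and $o(1)$ for $w_2$. From then on it stays positive, and by (4.5) and (4.8) each step multiplies it by at most $\frac14+o(1)$. So the two quotients differ, and

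$$\theta_-=L(\vartheta)>0,\qquad\theta_+=\beta_k=1/\alpha_k^{new}.$$

For $g=g_{k-2},g_{k-1}$, relation (4.2) now gives

$$g^{\sf T}A(A-\beta_kI)g=\theta_-\,g^{\sf T}(A-\beta_kI)g<0.$$

Thus $\alpha_k^{new}$ is smaller than both BB2 stepsizes in (4.1), and the sequence is an orbit of the method.

Finally, $\lambda_2=L(s)>\kappa/2$ for small $\varepsilon$. As $k\to\infty$, we have $\beta_k\to(\kappa+1)/2$, and the two middle components become negligible by (4.8). The stated limit follows. ∎

*Remark 4.4.* The example defeats every short stepsize that depends only on the last four BB stepsizes and that returns $1/\lambda_2$ in two dimensions whenever $\alpha_{k-1}^{BB1}\ne\alpha_k^{BB1}$, regardless of $\alpha_{k-2}$. Indeed, along the orbit we have $\theta_->0$. On $\mathrm{diag}\{\theta_-,\theta_+\}$, take a gradient with Rayleigh quotient $R(g_{k-2})$. A suitable step in $(1/\theta_+,1/\theta_-)$ changes this quotient to $R(g_{k-1})$, and by (4.2) the same four BB stepsizes result. So any such rule must return $\alpha_k^{new}$. Formula (2.8) avoids the obstruction by using $\alpha_{k-2}$ in place of $\alpha_k^{BB2}$.

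## 5. Conclusion and discussion

We have shown that two dimensional quadratic termination has an $n$-dimensional counterpart. With a threshold above $1/2$ and a Ritz short step, the adaptive BB method converges at a rate governed by $\lambda_n/\lambda_2$. At the cost of a logarithm, it also deflates a bottom cluster of relative width below $r_\tau$, and this width is sharp. The results apply to ABBmin2 as published and to the Hessian-free stepsize (2.8). For the stepsize $\alpha_k^{new}$, deflation holds when $\lambda_n/\lambda_2\le\gamma<2\tau$ and fails for $\gamma=2$.

These are worst-case statements for quadratics in exact arithmetic, and we have not tried to make the exponents $C$ small. We report no numerical experiments and do not claim that the orbit in Theorem 4.3 is typical. The results are consistent with the behavior of ABBmin2 in the random tests of [9]. There it is the fastest method at tight tolerances when the small eigenvalues are sparse, and it is far behind when they fill the interval $(1,100)$.

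Two questions remain open. The first is what $\alpha_k^{new}$ does for a given threshold when $2\tau\le\gamma<2$. The second concerns the unrestricted dynamic threshold of [9], which may fall below $1/2$ and is not covered here. Its good performance on wide bottom clusters suggests asking whether it deflates such clusters for almost every starting point.

## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[3] Y.-H. Dai, *Alternate step gradient method*, Optimization, 52 (2003), pp. 395–415.

[4] Y.-H. Dai and L.-Z. Liao, *R-linear convergence of the Barzilai and Borwein gradient method*, IMA J. Numer. Anal., 22 (2002), pp. 1–10.

[5] Y.-H. Dai and Y.-X. Yuan, *Analysis of monotone gradient methods*, J. Ind. Manag. Optim., 1 (2005), pp. 181–192.

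[6] R. Fletcher, *A limited memory steepest descent method*, Math. Program., 135 (2012), pp. 413–436.

[7] G. Frassoldati, L. Zanni, and G. Zanghirati, *New adaptive stepsize selections in gradient methods*, J. Ind. Manag. Optim., 4 (2008), pp. 299–312.

[8] R. Gu, *Superlinear convergence of cyclic gradient methods with historical Ritz step sizes*, arXiv:2610.32705, 2026.

[9] Y. Huang, Y.-H. Dai, and X.-W. Liu, *Equipping Barzilai-Borwein method with two dimensional quadratic termination property*, arXiv:2010.12130, 2020.

[10] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, *Big-step-little-step: Efficient gradient methods for objectives with multiple scales*, in Conference on Learning Theory, 2022.

[11] D. Li, X. Jiang, and M. Hong, *Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$*, arXiv:2607.21579, 2026.

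[12] D. Li and R. Sun, *On a faster R-linear convergence rate of the Barzilai-Borwein method*, arXiv:2101.00205, 2021.

[13] X. Li and Y. Huang, *A note on R-linear convergence of nonmonotone gradient methods*, preprint, 2022.

[14] M. Raydan, *On the Barzilai and Borwein choice of steplength for the gradient method*, IMA J. Numer. Anal., 13 (1993), pp. 321–326.

[15] G. Temple, *The theory of Rayleigh's principle as applied to continuous systems*, Proc. Roy. Soc. London Ser. A, 119 (1928), pp. 276–293.

[16] Y. Xie, J.-P. Liu, C. Sun, and Y.-X. Yuan, *New gradient methods with 3-dimensional quadratic termination*, arXiv:2602.13141, 2026.

[17] S. Yang and Y.-X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.

[18] Y.-X. Yuan, *A new stepsize for the steepest descent method*, J. Comput. Math., 24 (2006), pp. 149–156.

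[19] B. Zhou, L. Gao, and Y.-H. Dai, *Gradient methods with adaptive step-sizes*, Comput. Optim. Appl., 35 (2006), pp. 69–86.
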